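# The Minimax Rate for the Deepest Point in the Plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The deepest point of a bivariate sample is $\sqrt n$-consistent at the normal distribution. We show that no estimator of the population's deepest point keeps this rate uniformly over a Hölder neighborhood of the normal. Take a ball about the normal density in an exponentially weighted Hölder norm of order $\beta$, restricted to densities that are bounded below near their deepest point. The minimax risk has exact order $n^{-(1+\beta)/4}$ for $0\le\beta\le 1/2$, and $n^{-(1+\beta)/(3+2\beta)}$ for $\beta\ge 1/2$. Over all log-concave densities on the plane, with error in the Mahalanobis norm, it has exact order $n^{-2/5}$. The sample deepest point attains all these rates, and it is $\sqrt n$-consistent at each fixed member of these classes.

## Introduction

This paper asks how far the $\sqrt n$ rate of the bivariate halfspace median extends beyond symmetric distributions. On the line, the sample median is $\sqrt n$-consistent uniformly over densities that are bounded below near the median. In the plane, the corresponding statement is false for every estimator, even for smooth densities close to the normal. We find the rates that replace it.

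Let $P_n$ be the empirical measure of $n$ independent observations from a distribution $P$ with a density on $\mathbf R^2$. For a unit vector $u$, write $H_{u,t}=\{x:u'(x-t)\ge0\}$. The population and sample depths of $t$ are

$$(1)\qquad D(t)=\inf_u PH_{u,t},\qquad D_n(t)=\inf_u P_nH_{u,t}.$$

The target $\theta=\theta(P)$ is the maximizer of $D$, which is unique in the classes considered below. The estimator $T_n$ is any measurable maximizer of $D_n$. Call $\varepsilon(P)=\frac12-D(\theta)$ the *asymmetry* of $P$. It vanishes exactly when every line through $\theta$ bisects $P$.

Nolan (1988) found the limit distribution of $\sqrt n\,T_n$ when $P$ is spherically symmetric about 0 with positive marginal density there. The limit is the best uniform linear fit to a Gaussian process on the circle. Nolan (1999) and Bai and He (1999) weakened the symmetry, and Massé (2002) obtained $\sqrt n$ limit laws without symmetry, under regularity conditions. These results concern a fixed $P$.

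Uniform bounds are known for symmetric models and their contaminations (Chen, Gao and Ren 2018; Zhu, Jiao and Steinhardt 2020; Minsker and Shen 2024; Bočinec and Nagy 2025). There the target is the center of the uncontaminated distribution. Here it is the deepest point of the distribution actually sampled. For this problem in the plane we know of no earlier lower bound of larger order than $n^{-1/2}$.

Our examples come from one step of Nolan's proof. To show that the best fit is unique, she studies the directions in which it is tight, which she calls zeroes, and excludes the case of two opposite zeroes. That case cannot occur for an asymmetric density either. It can be approached, however, because three zeroes may lie within a small angle of one line.

Such clustering is familiar in Chebyshev approximation. The best approximation operator is Lipschitz at each function (Freud 1958) but not uniformly so (Cline 1973); see Kroó (1977) for its modulus of continuity and Kroó and Pinkus (2010) for a survey. We borrow the clustering idea from that literature. The statistical rates also depend on a cancellation between the sampling errors of nearly complementary half planes.

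## Main Result

For $\beta>0$, write $\beta=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The $C^\beta$ norm is the largest of the supremum norms of the derivatives of order at most $k$ and the $\alpha$-Hölder seminorms of those of order $k$. For $\beta=0$ it is the supremum norm, and continuity is not required. Put

$$\|g\|_\beta=\sup_x\ e^{|x|}\,\big(C^\beta\text{ norm of }g\text{ on the unit disc about }x\big).$$

Let $\phi$ be the standard normal density on $\mathbf R^2$. The class $\mathcal P(\beta,L)$ consists of the distributions whose density $p$ satisfies $\|p-\phi\|_\beta\le L$ and is at least $1/20$ on the unit disc about some deepest point. The number $1/20$ is chosen only so that the class contains the normal with room to spare.

**(2) Theorem:** *Fix $\beta\ge0$ and $L>0$, and let*

$$r_n=\begin{cases}n^{-(1+\beta)/4},&0\le\beta\le1/2,\\[2pt] n^{-(1+\beta)/(3+2\beta)},&\beta\ge1/2.\end{cases}$$

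*There are positive constants $c,C$, depending only on $\beta$ and $L$, such that for all $n\ge1$ and $\varepsilon_0\ge0$,*

$$c\big[n^{-1/2}+\min(\varepsilon_0,r_n)\big]\le\inf_{\hat\theta}\sup_P\mathbf E|\hat\theta-\theta|\le\sup_P\mathbf E|T_n-\theta|\le C\big[n^{-1/2}+\min(\varepsilon_0,r_n)\big].$$

*The infimum is over all estimators, and the suprema are over $P\in\mathcal P(\beta,L)$ with $\varepsilon(P)\le\varepsilon_0$.*

With no restriction on the asymmetry, the minimax rate is $r_n$, however small $L$ is. The rate $n^{-1/2}$ holds uniformly if and only if $\varepsilon_0=O(n^{-1/2})$.

**(3) Theorem:** *Let $P$ range over all distributions on $\mathbf R^2$ with a log-concave density, and let $\Sigma$ be the covariance matrix of $P$. There are absolute constants $c,C>0$ such that for all $n\ge1$,*

$$c\,n^{-2/5}\le\inf_{\hat\theta}\sup_P\mathbf E|\Sigma^{-1/2}(\hat\theta-\theta)|\le\sup_P\mathbf E|\Sigma^{-1/2}(T_n-\theta)|\le C\,n^{-2/5}.$$

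Both upper bounds follow from an inequality for a single distribution. Following Nolan, call $u$ a *zero* of $P$ if $PH_{u,\theta}=D(\theta)$. Define the *gap* $\gamma(P)$ as the least angle between $u$ and $-v$, as $u$ and $v$ range over the zeroes. The zeroes form a compact set and $PH_{u,\theta}+PH_{-u,\theta}=1$. So the gap is positive whenever the asymmetry is.

Let $p_u(y)$ be the integral of the density $p$ along the line $u'(x-\theta)=y$. For $K\ge1$ and $0\le a\le1/2$, call $P$ *$(K,a)$-regular* if, for some deepest point $\theta$,

$$(4)\qquad p(x)\le Ke^{-|x-\theta|/K},\qquad \frac1K\le p_u(y)\le K,\qquad |p_u(y)-p_v(y)|\le K|u-v|^a$$

for all $x$, all unit vectors $u,v$, and all $|y|\le1/K$.

**(5) Theorem:** *A $(K,a)$-regular distribution has a unique deepest point. If its asymmetry is $\varepsilon$ and its gap is $\gamma$, then*

$$\mathbf E|T_n-\theta|\le C\min\big(\varepsilon+n^{-1/2},\ \gamma^{a-1}n^{-1/2}\big),$$

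*where $C$ depends only on $K$. The second term is read as infinite when $\varepsilon=0$.*

In particular, $T_n$ is $\sqrt n$-consistent at every fixed regular $P$, including every member of the classes in (2) and (3).

Before the proofs, here is the reason for the exponents. Suppose that three zeroes lie within an angle $\gamma$ of one line, so that the boundaries of their half planes nearly coincide. Moving $t$ a distance $s$ along these boundaries changes the three probabilities by only about $s\gamma$.

The sampling error has two parts. The thin wedges between the boundaries contribute $\sqrt{\gamma/n}$. The rest of the plane contributes $n^{-1/2}$, but this part is absorbed by moving $t$ across the boundaries. The absorption is imperfect if the three marginal densities differ, and they may differ by $\gamma^{\min(\beta,1)}$. So $s$ is of order $\gamma^{a-1}n^{-1/2}$, with $a=\min(\beta,1/2)$.

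This description fails once $s$ exceeds $\varepsilon$, because other directions then become tight. Smoothness allows $\varepsilon$ to be as large as $\gamma^{1+\beta}$. Equating the two quantities gives $r_n$.

The proofs have three parts. We first construct pairs of distributions that give the lower bounds. Next we prove (5). Finally we bound the asymmetry by a power of the gap. The letters $c$ and $C$ denote positive constants that may change from line to line. We use three standard facts.

**(6)** *Every distribution on $\mathbf R^2$, including $P_n$, has a deepest point, of depth at least $1/3$* (Rousseeuw and Ruts 1999). Considering the half plane through that point which faces away from the origin gives $|\theta|\le3P|x|$ and $|T_n|\le3P_n|x|$.

**(7)** *For every Borel set $\Gamma$, $\mathbf E\sup_H|(P_n-P)(H\cap\Gamma)|^2\le C\,P(\Gamma)/n$, where $H$ ranges over the half planes and $C$ is absolute* (van der Vaart and Wellner 1996, Theorem 2.14.1).

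**(8)** *Suppose two densities satisfy $\int(f_1-f_0)^2/f_0\le C_1/n$ and their deepest points are a distance $s$ apart. Then under one of them, any given estimator errs by at least $s/2$ with probability at least $e^{-C_1}/4$* (Le Cam's method; Tsybakov 2009, Section 2.2 and Theorem 2.2).

We also need the population version of Nolan's observation about zeroes; see also Donoho and Gasko (1992).

**(9)** *Let $\theta$ be a deepest point of a distribution with a density. Suppose every strip of positive width with $\theta$ on its edge has positive probability. Then no open half circle contains all the zeroes.*

Otherwise, by compactness, there are a unit vector $w$ and $b>0$ with $u'w<-b$ for every zero $u$. Move $\theta$ slightly in the direction $w$. The half planes with $u'w\le-b$ gain probability. The others have probabilities bounded away from $D(\theta)$, and by continuity they stay above it. The depth therefore increases, which is impossible.

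### The examples

Fix three infinitely differentiable functions on the line.

- The function $\rho$ is even, nonnegative and supported in $\frac12<|r|<1$, with $\int|r|\rho(r)\,dr=1$.
- The function $\psi$ is supported in $(-2,2)$. It has $\psi(0)=1$, $\psi(\pm1)=-1$, and $|\psi|<1$ elsewhere.
- The function $\chi$ is supported in $(\frac13,3)$, equals 1 on $[\frac23,\frac43]$, and has integral 0.

For a small $\gamma>0$, put $u(z)=(\cos\gamma z,\sin\gamma z)$ and $v(z)=(-\sin\gamma z,\cos\gamma z)$. The points $x=rv(z)$ with $\frac12\le|r|\le1$ and $|z|\le3$ form two thin opposite sectors of an annulus, with area element $\gamma|r|\,dr\,dz$. For $\zeta=\psi$ or $\chi$, define on these sectors

$$A_\zeta(x)=\operatorname{sgn}(r)\,\rho(r)\,\frac{d\zeta}{dz}(z),\qquad B(x)=\rho(r)\chi(z),$$

and let both functions vanish elsewhere. They are smooth, with $j$th derivatives of order $\gamma^{-j}$. Hence their norms $\|\cdot\|_\beta$ are at most $C\gamma^{-\beta}$.

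The function $B$ is even with integral 0, so it integrates to 0 over every $H_{u,0}$. The function $A_\zeta$ is odd. Since $u(z)'v(\tilde z)=\sin\gamma(z-\tilde z)$, the half plane $H_{u(z),0}$ contains the points $rv(\tilde z)$ of the sectors for which $r(z-\tilde z)\ge0$. Therefore

$$(10)\qquad \int_{H_{u(z),0}}A_\zeta=\gamma\,\zeta(z)\qquad\text{for }|\gamma z|\le\pi/2 .$$

Jiao and Zhu (2026) prescribe halfspace volumes of convex bodies by a similar odd perturbation.

Also fix a smooth odd function $W$, supported in the discs of radius $\frac18$ about $\pm(\frac34,0)$, with integral 1 over the right-hand disc.

**(11) Proposition:** *Let $f$ be an even, everywhere positive density. Suppose that $f\ge1/M$ on the unit disc and that its integral along every line is at most $M$. There are constants $c_*,C>0$, depending only on $M$, such that the following holds for $0<\gamma,\kappa\le c_*$.*

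*The function $f_0=f+\kappa(A_\psi+B)$ is the density of a distribution $Q_0$ with unique deepest point 0 and asymmetry $\kappa\gamma$. Let $f_1=f_0+g$, where either*

*(a) $g=\kappa\gamma A_\chi$; or*

*(b) $g=\gamma^2W$, with $f$ spherically symmetric and $\gamma\le c_*\kappa$.*

*Then $f_1$ is the density of a distribution $Q_1$ with asymmetry at most $2\kappa\gamma$, and every deepest point $t$ of $Q_1$ satisfies $|t|\ge c_*\kappa\gamma$. Moreover, $\int g^2/f_0$ is at most $C\kappa^2\gamma^3$ in case (a) and at most $C\gamma^4$ in case (b).*

**Proof of (11):** The constants $C$ below do not depend on $c_*$, which is taken as small as needed. The perturbations have integral 0, are supported in the unit disc, and are bounded by $Cc_*$. So $f_0$ and $f_1$ are positive densities with bounded line integrals, and $f_0\ge1/(2M)$ on the unit disc. The sectors have area at most $C\gamma$. This gives the bounds on $\int g^2/f_0$, and also $\int|g|\le Cc_*\kappa\gamma$ in both cases.

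By (10),

$$Q_0H_{\pm u(z),0}=\tfrac12\pm\kappa\gamma\,\psi(z),\qquad|\gamma z|\le\pi/2 .$$

The minimum $\frac12-\kappa\gamma$ is attained at $u(-1)$, $u(1)$ and $-u(0)$. These three vectors have the origin inside their convex hull, so any move away from 0 reduces the probability of one of the three half planes. Thus 0 is the unique deepest point of $Q_0$. The asymmetry of $Q_1$ is at most $\kappa\gamma+\int|g|\le2\kappa\gamma$.

Suppose now that $Q_1$ has a deepest point $t$ with $|t|<c_*\kappa\gamma$. The function

$$h(u)=Q_1H_{u,t}-Q_0H_{u,0}$$

is odd and continuous, and $|h|\le\int|g|+C|t|\le Cc_*\kappa\gamma$.

Put $I_j=[j-\frac14,j+\frac14]$ for $j=-1,0,1$. Outside the three arcs $u(I_{-1})$, $u(I_1)$ and $-u(I_0)$, the probability $Q_0H_{u,0}$ exceeds its minimum by a fixed multiple of $\kappa\gamma$. So all zeroes of $Q_1$ at $t$ lie in these arcs. Any two of the arcs lie in an open half circle. By (9), each arc contains a zero of $Q_1$.

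Let $\ell$ be the maximal depth of $Q_1$ minus that of $Q_0$. Then $h\le\ell$ at a zero of $Q_1$, and $h\ge\ell$ at a zero of $Q_0$. Each arc contains one of each kind, so $h$ takes the value $\ell$ on each arc. As $h$ is odd, there are $z_j\in I_j$ such that the numbers $h_j=h(u(z_j))$ satisfy

$$(12)\qquad h_{-1}+h_0=0,\qquad h_1=h_{-1}.$$

Put $y_j=u(z_j)'t$, and note that $|y_i-y_j|\le3\gamma|t|$. Write

$$h_j=\int_{H_{u(z_j),t}}g\ -\ S_j,\qquad S_j=Q_0H_{u(z_j),0}-Q_0H_{u(z_j),t}.$$

Here $S_j$ is the signed probability of a strip of width $|y_j|$. It has the sign of $y_j$, and $|S_j|\le C|y_j|$.

A point of this strip with norm between $\frac12$ and 1 has the form $rv(z)$ with $|z-z_j|\le\pi|t|/\gamma\le\frac1{12}$. On that range of $z$ the function $\chi$ is constant, equal to 1 for $j=1$ and to 0 otherwise. So $A_\chi$ vanishes on all three strips. Also, $B$ vanishes on the strips with $j=-1,0$, and $B(x)=\rho(|x|)$ on the strip with $j=1$.

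*Case (a).* By (10), $h_{-1}=-S_{-1}$, $h_0=-S_0$ and $h_1=\kappa\gamma^2-S_1$. The first equation in (12) gives $S_{-1}+S_0=0$. Hence $u(z)'t$ vanishes for some $z$ between $z_{-1}$ and $z_0$, and so $|y_j|\le3\gamma|t|$ for every $j$. The second equation gives

$$\kappa\gamma^2=S_1-S_{-1}\le C\gamma|t|\le Cc_*\kappa\gamma^2 .$$

This is false for small $c_*$.

*Case (b).* Each $H_{u(z_j),t}$ contains the right-hand disc of $W$ and misses the left-hand one. So $h_j=\gamma^2-S_j$, and (12) reads

$$S_{-1}+S_0=2\gamma^2,\qquad S_1=S_{-1}.$$

By the first equation, one of $y_{-1},y_0$ is at least $\gamma^2/C$. The $y_j$ differ by at most $3c_*\kappa\gamma^2$. Therefore $y_1\ge c\gamma^2$ and $0<y_{-1}\le2y_1$, with $c$ independent of $c_*$.

Split $S_1-S_{-1}$ according to the three terms of $f_0$.

- All marginals of $f$ are the same, so $f$ contributes at least $-M|y_1-y_{-1}|\ge-3Mc_*\kappa\gamma^2$.
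- The integral of $\rho(|x|)$ along a line at distance $y<\frac12$ from 0 is $\int\rho(\sqrt{w^2+y^2})\,dw\ge\int\rho\ge1$. So $\kappa B$ contributes at least $\kappa y_1$.
- The odd function $A_\psi$ integrates to 0 along each line through 0, and its gradient is at most $C/\gamma$. So the contribution of $\kappa A_\psi$ has absolute value at most $C\kappa(y_1^2+y_{-1}^2)/\gamma\le C\kappa y_1|t|/\gamma\le\frac12\kappa y_1$.

Together these give $0=S_1-S_{-1}\ge(\frac12c-3Mc_*)\kappa\gamma^2$. Again this is false for small $c_*$. ∎

**Proof of the lower bound in (2):** For small $c$, the normal distribution and its translate by a vector of length $cn^{-1/2}$ both belong to $\mathcal P(\beta,L)$. Both have asymmetry 0. By (8), the minimax risk is at least $cn^{-1/2}$.

Now let $m=\min(\varepsilon_0,r_n)$ be positive. Apply (11) with

$$f=\phi,\qquad\gamma=\gamma_0\,m^{1/(1+\beta)},\qquad\kappa=\delta\gamma^\beta,$$

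where first $\delta$ and then $\gamma_0$ are chosen as small constants. Use case (a) if $\beta\ge\frac12$. Use case (b) if $\beta<\frac12$; its requirement $\gamma\le c_*\kappa$ holds for small $\gamma_0$.

In either case $\|f_i-\phi\|_\beta\le C\delta\le L$. The depth functions of the $Q_i$ are uniformly within $C\delta$ of the normal depth function, so their deepest points lie within $1/10$ of the origin. Since $\phi>0.08$ on the disc of radius $1.1$, both distributions belong to $\mathcal P(\beta,L)$. Their asymmetries are at most $2\kappa\gamma\le\varepsilon_0$.

Their deepest points are at least $c_*\kappa\gamma=cm$ apart, while

$$\int g^2/f_0\le C\gamma^{\max(4,\,3+2\beta)}\le C/n .$$

By (8), the minimax risk is at least $cm$. ∎

**Proof of the lower bound in (3):** We give the normal density a ridge along the sectors, whose curvature absorbs the perturbation. Let $f$ be proportional to

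$$\phi(x)\exp\Big(-\sqrt{x_1^2+\gamma^2}\Big).$$

It satisfies the hypotheses of (11) with $M$ independent of $\gamma\le1$, and it is log-concave. The sectors lie in $|x_1|\le3\gamma$. There the Hessian of $-\log f$, as a quadratic form in $w$, is at least $w_1^2/(32\gamma)+w_2^2$.

Take $\kappa=\delta\gamma$ and use case (a). Then $f_i=f(1+\kappa b_i)$, where $b_i=(A_\psi+B+i\gamma A_\chi)/f$ for $i=0,1$. On the sectors, $r$, $z$ and $\log f$ are functions of $(x_1/\gamma,x_2)$ whose derivatives of order at most two are bounded uniformly in $\gamma$. The same is therefore true of $b_i$.

It follows that the Hessian form of $\log(1+\kappa b_i)$ has absolute value at most

$$C\kappa\,(w_1^2/\gamma^2+w_2^2)\le C\delta\,(w_1^2/\gamma+w_2^2),$$

and it vanishes off the sectors. For a small absolute constant $\delta$, both $f_0$ and $f_1$ are log-concave.

Take $\gamma=\gamma_0n^{-1/5}$ with $\gamma_0$ small. Then $\int g^2/f_0\le C\gamma^5\le C/n$, and the deepest points are at least $c_*\delta\gamma^2=cn^{-2/5}$ apart. Both covariance matrices are bounded, so both Mahalanobis norms dominate a fixed multiple of the Euclidean norm. Apply (8). ∎

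### The error of the sample deepest point

**Proof of (5):** Put $\theta=0$, and let $\Delta=\sup_H|(P_n-P)H|$. By (7), $\mathbf E\Delta^2\le C/n$. By (4) and (6),

$$|T_n|\le C\min(|T_n|,1/K)+3\big|(P_n-P)|x|\big|,$$

and the last term has expectation at most $Cn^{-1/2}$. It is therefore enough to bound $\mathbf E\min(|T_n|,1/K)$.

For every $u$,

$$(13)\qquad PH_{u,T_n}\ge D_n(T_n)-\Delta\ge D_n(0)-\Delta\ge D(0)-2\Delta .$$

Take $u$ in the direction of $T_n$. Since $PH_{u,0}\le\frac12+\varepsilon$, the left side is at most $\frac12+\varepsilon-K^{-1}\min(|T_n|,1/K)$. Hence

$$\min(|T_n|,1/K)\le2K(\varepsilon+\Delta).$$

This proves the first bound, by the argument that is standard for contaminated symmetric models. If $\varepsilon=0$, every direction is a zero, and uniqueness follows from (4). Assume from now on that $\varepsilon>0$.

*Three zeroes.* By (9) and Carathéodory's theorem, there are zeroes $u_1,u_2,u_3$ and convex weights with $\sum\lambda_ju_j=0$. Number them so that $\lambda_1\ge\frac13$. For a unit vector $e$, let $\mu=\max_ju_j'e$. Then

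$$(14)\qquad \mu\ge\gamma/\pi,\qquad|u_1'e|\le2\mu .$$

Indeed, the $u_j$ cut the circle into three arcs of length at most $\pi$. By the definition of the gap, each length is at most $\pi-\gamma$. So $\gamma\le\pi/3$ and $\mu\ge\sin(\gamma/2)\ge\gamma/\pi$. The second inequality follows from $u_1'e\le\mu$ and $\lambda_1u_1'e\ge-(1-\lambda_1)\mu$.

Since $\mu>0$ for every $e$, the deepest point is unique. Applying (13) to the $u_j$ that maximizes $u_j'T_n$ gives

$$(15)\qquad\min(\gamma|T_n|/\pi,\ 1/K)\le2K\Delta .$$

*Localization.* Put $\sigma=\gamma^{a-1}n^{-1/2}$. Both $n^{-1/2}$ and $(n\gamma)^{-1/2}$ are at most $C\sigma$. There are two half planes through 0, at angle $\gamma$, whose probabilities differ by $2\varepsilon$. So (4) gives $\varepsilon\le C\gamma$. If $\gamma<n^{-1/3}$, then $\varepsilon\le C(n\gamma)^{-1/2}$, and the second bound follows from the first.

Suppose then that $\gamma\ge n^{-1/3}$. The event $\Omega=\{\Delta\le\gamma/(4\pi K^2)\}$ fails with probability at most

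$$C/(n\gamma^2)\le C(n\gamma)^{-1/2}\le C\sigma .$$

On $\Omega$, (15) gives $|T_n|\le1/(2K)$.

*The error in thin wedges.* Write $J_{u,y}=\{x:u'x\ge y\}$, and set

$$X=\max_{w=\pm u_1}\ \sup_{u,y}\ \frac{|(P_n-P)J_{u,y}-(P_n-P)J_{w,0}|}{\gamma+|u-w|+|y|}.$$

If $|u-w|+|y|\le\delta$, the two half planes agree outside the set $\{|u_1'x|\le\delta\max(1,|x|)\}$. This set is the union of a strip and a double wedge, and by (4) its probability is at most $C\delta$. By (7), the supremum of the numerator over such $(u,y)$ has expectation at most $C\sqrt{\delta/n}$. Summing over the scales $\delta=2^k\gamma$ gives

$$\mathbf EX\le C\sum_{k\ge0}(2^k\gamma n)^{-1/2}\le C\sigma .$$

*Absorbing the remaining error.* On $\Omega$, there is a $\tau$ with

$$\int_0^\tau p_{u_1}(y)\,dy=(P_n-P)J_{u_1,0},\qquad|\tau|\le K\Delta\le\min\big(\gamma,1/(2K)\big).$$

Almost surely no observation lies on the line $u_1'x=0$. The same equation then holds with $(-u_1,-\tau)$ in place of $(u_1,\tau)$. Put $t_0=\tau u_1$, and write

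$$(16)\qquad P_nH_{u,t}=PH_{u,0}-\int_{u't_0}^{u't}p_u(y)\,dy+N(u,t).$$

Let $w$ be whichever of $\pm u_1$ is nearer to $u$, and let $d=|u-w|\le\sqrt2$. By the choice of $\tau$,

$$N(u,t)=\big[(P_n-P)J_{u,u't}-(P_n-P)J_{w,0}\big]+\Big[\int_0^{w't_0}p_w-\int_0^{u't_0}p_u\Big].$$

In absolute value, the first bracket is at most $X(\gamma+d+|u't|)$, and $|u't|\le\gamma+|u'(t-t_0)|$. By (4), the second is at most

$$K|\tau|\,(d^a+d^2/2)\le2K^2\Delta\,d^a\le2K^2\Delta\,\gamma^{a-1}(\gamma+d).$$

Thus, with $Y=2X+2K^2\gamma^{a-1}\Delta$,

$$(17)\qquad|N(u,t)|\le Y\big(\gamma+d+|u'(t-t_0)|\big),\qquad\mathbf EY\le C\sigma .$$

*A deeper point.* Continue on $\Omega$. Write $T_n-t_0=se$, with $e$ a unit vector and $0\le s\le1$. We claim that $s\le48K^3Y$. Suppose not. We show that the midpoint $t_1=t_0+se/2$ is deeper than $T_n$.

Let $\mu$ be as in (14). Computing the determinant in an orthonormal basis containing $e$,

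$$d\le\sqrt2\,|\det(u,u_1)|\le\sqrt2\,(|u'e|+|u_1'e|).$$

So (14) and (17) give, for every $u$ and for $t=t_1$ or $T_n$,

$$|N(u,t)|\le6Y(\mu+|u'e|).$$

For these $t$, the integrand in (16) lies between $1/K$ and $K$. At the zero $u_j$ with $u_j'e=\mu$, we obtain

$$(18)\qquad D_n(T_n)\le D(0)-s\mu/K+12Y\mu .$$

Now consider any direction $u$.

If $u'e\ge\mu/K^2$, then

$$P_nH_{u,t_1}-P_nH_{u,T_n}\ge\frac{s\,u'e}{2K}-12Y(\mu+u'e)\ge u'e\Big(\frac s{2K}-24K^2Y\Big)>0 .$$

If $0\le u'e<\mu/K^2$, then

$$P_nH_{u,t_1}\ge D(0)-\frac{s\mu}{2K}-12Y\mu .$$

If $u'e<0$, then

$$P_nH_{u,t_1}\ge D(0)+\frac{s|u'e|}{2K}-6Y(\mu+|u'e|)\ge D(0)-6Y\mu .$$

Since $s>48KY$, the last two lower bounds exceed the right side of (18). In all three cases, therefore, $P_nH_{u,t_1}>D_n(T_n)$. As $P_n$ takes finitely many values, $D_n(t_1)>D_n(T_n)$. This contradiction proves the claim.

Hence $|T_n|\le K\Delta+48K^3Y$ almost surely on $\Omega$. The right side has expectation at most $C\sigma$, and $\Omega$ fails with probability at most $C\sigma$. ∎

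### The asymmetry and the gap

Put $\theta=0$. With $u_\omega=(\cos\omega,\sin\omega)$ and $v_\omega=(-\sin\omega,\cos\omega)$, define $G(\omega)=PH_{u_\omega,0}-\frac12$. Polar coordinates show that $G$ is an indefinite integral of

$$\dot G(\omega)=\int_{-\infty}^\infty r\,p(rv_\omega)\,dr .$$

**(19)** *If the $C^\beta$ norm of $\dot G$ is at most $C_1$, then $\varepsilon\le C\gamma^{1+\beta}$, where $C$ depends only on $\beta$ and $C_1$.*

To see this, assume $\varepsilon>0$. We have $|G|\le\varepsilon$, and $G$ takes the values $-\varepsilon$ and $\varepsilon$ at two points a distance $\gamma$ apart. So $2\varepsilon\le\gamma\sup|\dot G|$, which settles the case $\beta=0$.

For $\beta>0$, use the Landau–Kolmogorov argument. On $[\omega,\omega+h]$, the Taylor polynomial of $G$ of degree $k+1$ about $\omega$ is bounded by $\varepsilon+Ch^{1+\beta}$. By equivalence of norms on polynomials of that degree, its linear coefficient satisfies

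$$|\dot G(\omega)|\le C(\varepsilon+h^{1+\beta})/h .$$

Taking $h=\varepsilon^{1/(1+\beta)}$ gives $2\varepsilon\le C\gamma\,\varepsilon^{\beta/(1+\beta)}$, which proves (19).

**Proof of the upper bound in (2):** Let $P\in\mathcal P(\beta,L)$. Then $\|p\|_\beta\le C$, so $|\theta|\le C$ by (6). The norm therefore stays bounded when $\theta$ is moved to the origin. The first two conditions in (4) follow from this bound and from $p\ge1/20$ on the unit disc.

Let $R_\omega$ be rotation through $\omega$. By the chain rule, the $C^\beta$ norm of $\omega\mapsto p(R_\omega x)$ is at most $C(1+|x|)^{\beta+1}e^{-|x|}$. Integrating along the line $u'x=y$ gives the third condition in (4), with $a=\min(\beta,\frac12)$. Integrating against $r\,dr$ along a line through the origin bounds the $C^\beta$ norm of $\dot G$. So (5) and (19) apply.

Put $\gamma_n=n^{-1/(4+2\beta-2a)}$. Then

$$\gamma_n^{1+\beta}=\gamma_n^{a-1}n^{-1/2}=r_n\ge n^{-1/2}.$$

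If $\gamma\le\gamma_n$, the first term in (5) is at most $Cr_n$. If $\gamma>\gamma_n$, the second is at most $r_n$. The first term is also at most $\varepsilon_0+n^{-1/2}$. ∎

**Proof of the upper bound in (3):** Depth is affine invariant, so we may suppose that $P$ has mean 0 and identity covariance. Every such log-concave density on $\mathbf R^2$ satisfies $p(x)\le Ce^{-c|x|}$ with absolute constants (Kim and Samworth 2016). By (6), a bound of this form still holds after $\theta$ is moved to the origin.

Choose an absolute constant $c_0>0$ so small that $P\{p<c_0\}<\frac16$. The set $\{p\ge c_0\}$ is convex, so any point outside it has depth less than $\frac16$. The marginal densities are bounded, so $D$ is Lipschitz with an absolute constant. Since $D(0)\ge\frac13$, we have $p\ge c_0$ on a disc about 0 of absolute radius $r_0$. Log-concavity and the upper bound on $p$ now give

$$(20)\qquad p\big((1-\lambda)x+\lambda z\big)\ge e^{-C\lambda}p(x)\qquad\text{for }|z|\le r_0,\ 0<\lambda<1 .$$

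We claim that the integrals along rays

$$V_j(x,v)=\int_0^\infty r^jp(x+rv)\,dr,\qquad j=0,1,$$

are Lipschitz on $|x|\le r_0/2$, $|v|=1$, with an absolute constant. (For $x=0$, compare the convex bodies of Ball 1988.)

Take two such pairs with $|x-\tilde x|\le\delta$ and $|v-\tilde v|\le\delta$. Put $h=2\delta/r_0$, and for $r\ge0$ define

$$1-\lambda=\frac1{1+h(1+r)},\qquad\tilde r=(1-\lambda)r .$$

Then $\tilde x+\tilde r\tilde v=(1-\lambda)(x+rv)+\lambda z$, where

$$z=\tilde x+\frac{\tilde x-x+r(\tilde v-v)}{h(1+r)},\qquad|z|\le r_0 .$$

Also $d\tilde r/dr\ge(1-\lambda)^2$ and $\lambda\le h(1+r)$. Changing variables and using (20),

$$V_j(\tilde x,\tilde v)\ge\int_0^\infty(1-\lambda)^3e^{-C\lambda}\,r^jp(x+rv)\,dr\ge V_j(x,v)-Ch\int_0^\infty(1+r)\,r^jp(x+rv)\,dr .$$

The last integral is bounded. Exchanging the two pairs proves the claim.

Now $p_{u_\omega}(y)=V_0(yu_\omega,v_\omega)+V_0(yu_\omega,-v_\omega)$, so $P$ is $(K,\frac12)$-regular with $K$ absolute. Also $\dot G(\omega)=V_1(0,v_\omega)-V_1(0,-v_\omega)$ is Lipschitz, so $\varepsilon\le C\gamma^2$ by (19). Theorem (5) gives

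$$\mathbf E|T_n-\theta|\le C\min\big(\gamma^2+n^{-1/2},\ (n\gamma)^{-1/2}\big)\le Cn^{-2/5}.\qquad∎$$

## Remarks

The estimator $T_n$ has no tuning constant, yet it attains the minimax rate in (2) for every $\beta$ at once, with no logarithmic loss. The usual argument, based only on the uniform distance $\Delta$, stops at (15). It gives $n^{-(1+\beta)/(4+2\beta)}$, and $n^{-1/3}$ for log-concave densities. The improvement comes from the shift to $t_0$, which absorbs the sampling error of a half plane and of its complement simultaneously.

The lower bounds also apply to confidence regions. If $\gamma_0$ is small enough, the laws of the samples from $Q_0$ and $Q_1$ are within $0.1$ in total variation. A region with coverage $0.95$ at both then contains both deepest points with $Q_0$-probability at least $0.8$. So a region that is valid throughout $\mathcal P(\beta,L)$ has, at some member, diameter at least $cr_n$ with that probability.

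Proposition (11) is not tied to the normal distribution. It produces the same pairs near any spherically symmetric density that meets its hypotheses. We have not determined the sharp constants in (2) and (3), or the limit distribution of $T_n$ along the least favorable sequences.
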